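# A Short Proof of Equilibrium Uniqueness in the Threshold-Linear SI Distancing Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A game model of epidemic behavior makes a definite prediction only when its equilibrium is unique. Olson and Reluga (2026) studied the finite-duration SI social-distancing game with no discounting, a constant infection cost, and a threshold-linear response that allows perfect protection. They proved that its necessary conditions for equilibrium have exactly one solution. We give a short elementary proof of their theorem for all values of its parameters. The proof takes the date on which distancing starts as its unknown. The equilibrium conditions then become two opposite inequalities for that date, which give existence and uniqueness together. A standard verification argument shows that the solution is the only symmetric Nash equilibrium among integrable strategies. We also give an example with imperfect protection in which uniqueness fails.

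**Keywords:** Epidemic games, SI model, social distancing, Nash equilibrium

## 1 Introduction

People who are waiting for a vaccine can lower their risk of infection by avoiding contact, at a price. Whether the price is worth paying depends on the future of the epidemic, which depends on how everyone else behaves. Prevalence is computed forward in time and incentives are computed backward, so an equilibrium solves a boundary-value problem. Such problems can have several solutions.

Reluga (2010) formulated social distancing as a differential population game, and Reluga (2013) constructed equilibria for SIR epidemics with piecewise-linear costs. In a related avoidance game, Chen (2012) found that the number of equilibria depends on the contact function. Elie et al. (2020) proved existence in a mean-field SIR game and noted the difficulty of uniqueness. Schnyder et al. (2025) obtained an analytic solution of an infinite-horizon SIR game with different costs.

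The closest work is that of Olson and Reluga (2026), whose Theorem 6 settles the threshold-linear SI game. We know of no other proof of that theorem. They introduce a decision potential $\Phi$ and shoot forward from its unknown initial value, using Filippov's theory of discontinuous differential equations. They compute the durations of three families of trajectories and prove that each is monotone in $\Phi(0)$. They then join the families and show that every duration is attained.

Our aim is to prove the same theorem without shooting. We keep their potential $\Phi$ and their observation that it increases. Our switching equation is also theirs: it appears in their analysis of delay strategies and in the proof of their Lemma 5. The simplification comes from fixing the duration and using the switching date as the only unknown. Once that date is given, the forward and backward equations decouple. One calculation then covers all three families and shows that exactly one date is consistent.

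Section 2 states the game, Section 3 defines the candidate date, and Section 4 states the necessary conditions. Section 5 contains the proof. The two appendices, which the proof of the theorem does not use, relate the necessary conditions to the Nash property and treat imperfect protection.

## 2 SI Distancing Game

We use the dimensionless game of Olson and Reluga (2026), in which the population size, transmission rate and cost of infection all equal $1$. Its parameters are the duration $t_f\ge 0$, the efficiency of distancing $m>0$, and the initial prevalence $I_0\in(0,1]$. A susceptible person who spends at rate $z$ multiplies their infection risk by

$$\sigma(z)=\max(1-mz,\,0).$$

A *strategy* is an integrable function $c:[0,t_f]\to[0,\infty)$. Strategies that agree almost everywhere are identified. The disutility of playing $c$ in a population that plays $\bar c$ is

$$D(c,\bar c)=\int_0^{t_f}\big[c+\sigma(c)I\big]\,p\,dt. \tag{1}$$

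Here the probability $p$ of remaining susceptible and the prevalence $I$ satisfy

$$\dot p=-\sigma(c)Ip,\quad p(0)=1,\qquad\quad \dot I=\sigma(\bar c)I(1-I),\quad I(0)=I_0.$$

A strategy $c^*$ is a (symmetric) *Nash equilibrium* if $D(c^*,c^*)\le D(c,c^*)$ for every strategy $c$.

Distancing only slows the clock of the logistic epidemic:

$$I(t)=L\Big(\int_0^t\sigma(\bar c(s))\,ds\Big),\qquad L(t):=\frac{1}{1+(1/I_0-1)e^{-t}}. \tag{2}$$

In particular, $0<I_0\le I(t)\le 1$.

## 3 Delay Strategies

For $\tau\in[0,t_f]$, the *delay strategy* $c_\tau$ equals $0$ before date $\tau$ and $1/m$ after it. Thus $c_0$ always distances and $c_{t_f}$ never does.

To guess the right date, consider someone who is about to start distancing at date $t$, for a total cost of $(t_f-t)/m$. Waiting a further time $dt$ saves $dt/m$. With probability $L(t)\,dt$, it also replaces the distancing cost by the infection cost $1$. The net cost of waiting is therefore $L(t)G(t)\,dt/m$, where

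$$G(t):=m-t_f+t-\frac1{L(t)}. \tag{3}$$

This is the infinitesimal look-ahead comparison of optimal stopping (Ross, 1971). We use it only to motivate the definition of $G$.

Since $G'(t)=1+(1/I_0-1)e^{-t}\ge1$ on the whole real line, $G$ has a single zero $\theta$, and $G(t)$ has the sign of $t-\theta$. Our candidate is the point of $[0,t_f]$ nearest to $\theta$,

$$\tau^*:=\min\big(t_f,\max(0,\theta)\big). \tag{4}$$

## 4 General Analysis

For general strategies, Olson and Reluga express the equilibrium conditions through the decision potential $\Phi=I(V+1)$, where $-V$ is a susceptible person's expected remaining cost. Their theorem concerns the following boundary-value problem, which is their System (33).

**Necessary Conditions.** *A solution consists of a strategy $c$ and absolutely continuous real functions $I,\Phi$ on $[0,t_f]$ such that*

$$\dot I=\sigma(c)\,I(1-I),\qquad I(0)=I_0, \tag{5a}$$

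$$\dot\Phi=\sigma(c)\,\Phi+cI,\qquad \Phi(t_f)=I(t_f), \tag{5b}$$

$$c\in\begin{cases}\{0\}&\text{if }\Phi<1/m,\\ [0,1/m]&\text{if }\Phi=1/m,\\ \{1/m\}&\text{if }\Phi>1/m.\end{cases} \tag{5c}$$

*The differential equations and the rule (5c) are required to hold almost everywhere.*

We assume nothing about the sign of $\Phi$, the number of switches, or the time spent on the line $\Phi=1/m$.

The disease-free case $I_0=0$, which Olson and Reluga also set aside, is immediate. There $I\equiv0$, so (5b) forces $\Phi\equiv0$ and (5c) forces $c=0$. This triple is the one solution.

## 5 Proof of Uniqueness

We first show that only delay strategies can occur.

**Lemma 1.** *In every solution of System (5), $c=c_\tau$ for some $\tau\in[0,t_f]$.*

*Proof.* Near a zero of $\Phi$, rule (5c) gives $c=0$, so $\dot\Phi=\Phi$ and $\Phi$ vanishes identically there. The zero set of $\Phi$ is thus both open and closed in $[0,t_f]$. Since $\Phi(t_f)=I(t_f)>0$, that set is empty and $\Phi>0$ throughout.

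Now $\sigma(c)$ and $c$ are nonnegative and never both zero, so (5b) gives $\dot\Phi>0$ almost everywhere. Hence $\Phi$ is strictly increasing. By (5c), $c=c_\tau$, where $\tau$ is the first date at which $\Phi\ge1/m$, or $t_f$ if there is none. ∎

It remains to see which delay strategies give solutions.

**Theorem 2** (Olson and Reluga, 2026, Theorem 6). *For every $m>0$, $t_f\ge0$ and $I_0\in(0,1]$, System (5) has exactly one solution. Its strategy is $c_{\tau^*}$.*

*Proof.* By Lemma 1 we need only consider $c=c_\tau$ with $\tau\in[0,t_f]$. For this strategy, (5a) has the unique solution $I(t)=L(\min(t,\tau))$. Equation (5b) reads $\dot\Phi=L(\tau)/m$ after $\tau$ and $\dot\Phi=\Phi$ before $\tau$, with $\Phi(t_f)=L(\tau)$. Its unique solution is

$$\Phi(t)=\begin{cases}L(\tau)\,\big(1-(t_f-t)/m\big)&\text{for }t\ge\tau,\\[2pt] \Phi(\tau)\,e^{t-\tau}&\text{for }t<\tau.\end{cases} \tag{6}$$

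In particular, $m\Phi(\tau)-1=L(\tau)G(\tau)$, which has the sign of $\tau-\theta$.

The remaining condition (5c) says that $\Phi\le1/m$ before $\tau$ and $\Phi\ge1/m$ after $\tau$. By (6), each of these inequalities holds exactly when its time interval is empty or it holds at $\tau$ itself. Using (4), we obtain

$$\begin{aligned}
\Phi\le 1/m\ \text{ on }[0,\tau)\quad&\iff\quad \tau=0\ \text{ or }\ \tau\le\theta &&\iff\quad \tau\le\tau^*,\\
\Phi\ge 1/m\ \text{ on }(\tau,t_f]\quad&\iff\quad \tau=t_f\ \text{ or }\ \tau\ge\theta &&\iff\quad \tau\ge\tau^*.
\end{aligned}$$

So $c_\tau$ gives a solution if and only if $\tau=\tau^*$. ∎

This completes the proof of the main theorem. Appendix A checks that System (5) is both necessary and sufficient for a Nash equilibrium, which yields the following statement about the game itself.

**Corollary 3.** *For every $m>0$, $t_f\ge0$ and $I_0\in(0,1]$, the game of Section 2 has exactly one Nash equilibrium, namely $c_{\tau^*}$. At dates $t\ne\tau^*$, it distances exactly when*

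$$m-(t_f-t)-\frac1{I(t)}>0. \tag{7}$$

*The same rule gives the equilibrium of every subgame with positive prevalence, so the equilibrium is subgame perfect.*

*Proof.* The first claim follows from Theorem 2 and Lemma 4 in Appendix A. If $t<\tau^*$, then $\tau^*\le\theta$ and the left side of (7) is $G(t)<0$. If $t>\tau^*$, then $\tau^*\ge\theta$ and the left side is $G(\tau^*)+t-\tau^*>0$.

A subgame starting from any date and any positive prevalence is another instance of the game, with the remaining time as its duration. Rule (7) involves only the current prevalence and the remaining time, so it describes that equilibrium too. ∎

Solving $G(\theta)=0$ with the principal branch of the Lambert function gives

$$t_f-\theta=m-1-\operatorname{W}\big((1/I_0-1)\,e^{m-1-t_f}\big).$$

Thus the time spent distancing, $t_f-\tau^*$, agrees with the delay equilibrium in Eq. (12) of Olson and Reluga (2026).

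## 6 Discussion

The proof is short because of the choice of unknown. A trajectory launched from a guessed value of $\Phi(0)$ may start above the switching line, cross it, or finish before reaching it. Each possibility needs its own duration formula, and the formulas must be assembled into a bijection. When the unknown is the switching date, these possibilities are the endpoints and the interior of one interval, and (6) covers them all. Both boundary conditions hold by construction, so there is no separate existence argument. We integrate only with a prescribed strategy, so we need no existence or uniqueness theory for discontinuous feedback.

The argument depends on perfect protection. Full distancing freezes the epidemic and costs $(t_f-t)/m$ whatever the prevalence. With imperfect protection, a later start by the population also raises the risk that remains during distancing, and this can make early effort not worth its cost. Such fatalism is familiar from Kremer (1996), and Kim and Ghim (2026) describe a related effect in an SIR distancing game.

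Olson and Reluga conjectured that uniqueness persists for $\sigma(z)=\max(1-mz,b)$ with $0<b<1$. Appendix B shows that some games of this form have at least three equilibria. An extension of Theorem 2 to convex responses, or even to convex piecewise-linear ones, will therefore need further hypotheses.

## Appendix A: Equilibria and the Necessary Conditions

This appendix uses the standard verification argument of dynamic programming (see Fleming and Rishel, 1975). For use in Appendix B, we allow

$$\sigma(z)=\max(1-mz,\,b),\qquad 0\le b<1,\qquad \kappa:=(1-b)/m.$$

In (5c), the spending level $1/m$ is then replaced by $\kappa$, while the threshold for $\Phi$ remains $1/m$. The main text is the case $b=0$.

**Lemma 4.** *For this $\sigma$ and $I_0\in(0,1]$, a strategy is a Nash equilibrium if and only if it is the strategy of a solution of System (5).*

*Proof.* For real $\phi$, the function $z\mapsto z+\sigma(z)\phi$ has slope $1-m\phi$ on $[0,\kappa]$ and slope $1$ beyond. Its minimizers over $z\ge0$ are therefore exactly the values that (5c) allows when $\Phi=\phi$. Its minimum is the Lipschitz function $H(\phi)=\min(\phi,\kappa+b\phi)$.

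Fix a population strategy $\bar c$ with prevalence $I$. Let $V$ be the unique solution of

$$\dot V=H\big(I(V+1)\big),\qquad V(t_f)=0, \tag{8}$$

and put $\Phi=I(V+1)$. For any strategy $c$ we have $\frac{d}{dt}(pV)=p\,[H(\Phi)-\sigma(c)IV]$. Integrating this and subtracting from (1) gives

$$D(c,\bar c)=-V(0)+\int_0^{t_f}p\,\big[c+\sigma(c)\Phi-H(\Phi)\big]\,dt.$$

Here $p>0$ and the bracket is nonnegative. The bracket vanishes for the strategy $\kappa\mathbf 1_{\{\Phi>1/m\}}$. So the best responses to $\bar c$ are exactly the strategies that obey (5c) for this $\Phi$.

For any absolutely continuous $V$ and $\Phi=I(V+1)$, the product rule gives

$$\dot\Phi-\sigma(\bar c)\Phi-\bar cI=I\,\big[\dot V-\bar c-\sigma(\bar c)\Phi\big].$$

When $\bar c$ obeys (5c), we have $\bar c+\sigma(\bar c)\Phi=H(\Phi)$, so (5b) for $\bar c$ is equivalent to (8).

If $\bar c$ is a best response to itself, it follows that $(\bar c,I,\Phi)$ solves System (5). Conversely, if $(\bar c,I,\Phi)$ solves System (5), then $V=\Phi/I-1$ solves (8), and $\bar c$ is a best response to itself. ∎

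## Appendix B: Imperfect Protection

**Theorem 5.** *Let $\sigma(z)=\max(1-mz,b)$ with $b=1/m$, and take $I_0=1/10$ and $t_f=3m/4$. For all sufficiently large $m$, the game has at least three Nash equilibria.*

*Proof.* Consider the strategy that spends $0$ before $\tau$ and $\kappa$ after $\tau$. Let $I,\Phi$ solve (5a) and (5b) for this strategy, and put $r=9e^{-\tau}$. For $0\le s\le t_f-\tau$,

$$I(\tau+s)=\frac{e^{bs}}{r+e^{bs}},\qquad \frac{d}{ds}\Big[e^{-bs}\Phi(\tau+s)\Big]=\frac{\kappa}{r+e^{bs}}>0. \tag{9}$$

Integrating, using $\Phi(t_f)=I(t_f)$ and substituting $u=bs$, we find that $\Phi(\tau)$ equals

$$F(\tau):=\frac1{r+e^{3/4-\tau/m}}-\Big(1-\frac1m\Big)\int_0^{3/4-\tau/m}\frac{du}{r+e^u}.$$

Before $\tau$ we have $\Phi(t)=F(\tau)e^{t-\tau}$. If $F(\tau)\ge1/m$, then (9) gives $\Phi>1/m$ after $\tau$. By Lemma 4, the strategy is therefore an equilibrium if $F(\tau)=1/m$, or if $\tau=0$ and $F(0)\ge1/m$.

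As $m\to\infty$ with $\tau$ fixed, $F(\tau)$ tends to $f(9e^{-\tau})$, where

$$f(r):=\frac1{r+e^{3/4}}-\int_0^{3/4}\frac{du}{r+e^u}.$$

Since $2<e^{3/4}<3$,

$$f(9)>\frac1{12}-\frac3{40}>0,\qquad f(0)=2e^{-3/4}-1<0.$$

By continuity, we can fix $\tau_1>0$ with $f(9e^{-\tau_1})<0$. For all large $m$ we then have $\tau_1<t_f$ and

$$F(0)>\frac1m,\qquad F(\tau_1)<0,\qquad F(t_f)=L(t_f)\ge\frac1{10}>\frac1m.$$

So $\tau=0$ gives an equilibrium. The intermediate value theorem gives two more, with switching dates in $(0,\tau_1)$ and $(\tau_1,t_f)$. ∎
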